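\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title[Kuramoto oscillators with arbitrary constant delays]{Exponential synchronization of Kuramoto oscillators with arbitrary constant delays on strongly connected digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
We consider non-identical Kuramoto oscillators with constant, pair-dependent delays, whose initial histories lie in an arc of length less than $\pi$. On every strongly connected digraph we prove exponential phase locking above an explicit coupling threshold that does not depend on the delays. The threshold involves only the length of the arc, the largest absolute natural frequency, and a hitting time of the digraph. This removes the small-delay assumption from a theorem of Carty, Choi, Cicolani and Pignotti, and extends their exponential estimate beyond all-to-all coupling. For arcs of length at least $3\pi/4$, the threshold is within a factor four of the least one that confines the histories to a half circle for all delays. We also prove exponential locking on rooted digraphs under a condition involving the delays, and show that some such condition is needed there.
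\end{abstract}

\maketitle

\section{Introduction}

The Kuramoto model \cite{Ku84} describes how oscillators with different natural frequencies settle on a common rhythm. In a real network each oscillator hears only some of the others, and it hears them late. Without delays, a strong enough coupling synchronizes every configuration contained in an open half circle. In this paper we ask whether a strong coupling still does so when nothing is known about the size of the delays.

Let $N\ge2$, and let $a_{ij}\ge0$ be weights with $a_{ii}=0$ and $\sum_j a_{ij}\le1$. They define a digraph $\cG$ on $\{1,\dots,N\}$, in which $(i,j)$ is an arc if $a_{ij}>0$, that is, if $i$ listens to $j$. We study
\begin{equation}\label{main}
\dot\theta_i(t)=\Omega_i+\kappa\sum_{j}a_{ij}\sin\bigl(\theta_j(t-\tau_{ij})-\theta_i(t)\bigr),\qquad i=1,\dots,N,\quad t>0.
\end{equation}
Here $\Omega_i\in\R$ are the natural frequencies, $\kappa>0$ is the coupling strength, and $\tau_{ij}\ge0$ are constant delays. We put $\tau_{ij}=0$ if $(i,j)$ is not an arc, and set $\tau_j:=\max_i\tau_{ij}$ and $\tau:=\max_j\tau_j$. The phases are real valued, and the initial data are continuous functions on $[-\tau,0]$. The model of \cite{CCCP} is the \emph{unweighted case}
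\[
a_{ij}=\frac{\chi_{ij}}{N-1},\qquad \chi_{ij}\in\{0,1\}.
\]

A \emph{root} is a vertex that can be reached along arcs from every vertex. The digraph is \emph{rooted} if it has a root, and \emph{strongly connected} if every vertex is a root. We measure its connectivity through the continuous-time random walk that jumps from $i$ to $j$ at rate $a_{ij}$. For an arc $e$, let $h^e_i$ be the expected time until the walk started at $i$ first jumps along $e$, and set
\[
H:=\max_{e,\,i}h^e_i.
\]
For a rooted digraph, $H$ is finite exactly when $\cG$ is strongly connected. We also use a mixing time $G\le H$ of the walk (Definition \ref{def_G}), which is finite on every rooted digraph. On a rooted digraph the walk has a unique stationary distribution $p$, and we define the \emph{mean delay}
\[
\bar\tau:=\sum_{i,j}p_ia_{ij}\tau_{ij}.
\]

We write $\omega_i:=\dot\theta_i$ and
\[
d_\omega(t):=\max_{i,j}|\omega_i(t)-\omega_j(t)|,\qquad D(\Omega):=\max_{i,j}|\Omega_i-\Omega_j|,\qquad W:=\max_i|\Omega_i|.
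\]
The future of a solution after time $t$ is determined by its values on the \emph{window}
\[
I_t:=\{(j,s):1\le j\le N,\ t-\tau_j\le s\le t\}.
\]
For a continuous $\R^N$-valued function $f$ of time we set
\[
D_f(t):=\max_{(j,s)\in I_t}f_j(s)-\min_{(j,s)\in I_t}f_j(s).
\]
In particular, $D_\theta(0)$ is at most the diameter of the initial phases over the whole interval $[-\tau,0]$.

\begin{definition}
A solution of \eqref{main} achieves \emph{complete frequency synchronization} if $d_\omega(t)\to0$ as $t\to\infty$. A \emph{phase-locked state} is a solution of the form $\theta^*_i(t)=\omega_*t+\varphi_i$.
\end{definition}

Our results are summarized below. The full estimates are in Theorems \ref{thm_rooted}, \ref{thm_strong} and \ref{thm_all}.

\begin{maintheorem}\label{thm_intro}
Let $\theta$ solve \eqref{main} with $D_\theta(0)\le D<\pi$, and put $s_D:=\sin\frac{\pi-D}{3}$. Assume one of the following.
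\begin{itemize}
\item[(i)] (Strongly connected case.) The digraph is strongly connected, the delays are arbitrary, and
\[
\kappa>\frac{WH}{s_D}.
\]
\item[(ii)] (All-to-all case.) We have $a_{ij}=1/(N-1)$ for all $i\ne j$, the largest delay is at most $R\ge1$ times the average delay, and
\[
\kappa>\frac{D(\Omega)+4RW}{s_D}.
\]
\item[(iii)] (Rooted case.) The digraph is rooted and
\[
\frac{G\,D(\Omega)}{\kappa}+\frac{2(G+1)W\tau}{2+\kappa\bar\tau}<s_D.
\]
\end{itemize}
Then $D_\theta(t)<\pi$ for all $t\ge0$, the solution converges exponentially to a phase-locked state, and
\[
d_\omega(t)\le C\kappa e^{-\lambda t}\quad\text{for }t>0,\qquad \lambda:=\frac{\kappa}{2\cdot10^4\,G^2(1+\kappa\tau)^3}.
\]
In cases {\rm(i)} and {\rm(ii)}, one constant $C$ serves for all admissible delays.
\end{maintheorem}

The closest earlier result is that of Carty, Choi, Cicolani and Pignotti \cite{CCCP}. For half-circle data, large coupling and small delays, they prove frequency synchronization on strongly connected digraphs, with an exponential rate in the all-to-all case. Their hypotheses force $\kappa\tau$ to be superexponentially small in $N$, and $\kappa/D(\Omega)$ to be superexponentially large. Proposition \ref{prop_compare} shows that they imply (iii), so Theorem \ref{thm_intro} contains both synchronization theorems of \cite{CCCP}. Part (i) removes the restriction on the delays and gives exponential convergence on every strongly connected digraph. For unweighted balanced digraphs, which include undirected graphs, $H\le N^3$. The threshold in (ii) is independent of $N$.

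Without delays, half-circle data were treated in \cite{CHJY} for all-to-all coupling and in \cite{ZZ} for rooted digraphs. Schmidt, Papachristodoulou, M\"unz and Allg\"ower \cite{SPMA} proved frequency synchronization on networks with heterogeneous delays for phases in a quarter circle. Dong, Ha and Kim \cite{DHK} treated digraphs, also in a quarter circle. For half-circle data and small delays, exponential synchronization was proved by Choi and Pignotti \cite{CP} for all-to-all coupling with a common delay, and by Zhu \cite{Zhu} for networks of diameter at most two; see also \cite{HJKU}. In its regime of small delays, \cite{CP} can give a better numerical threshold than (ii). We are not aware of an earlier delay-independent threshold for non-identical oscillators with half-circle data on general strongly connected digraphs.

The mechanism behind (i) is that long delays slow the common rotation, so that the phase lags $\omega_*\tau_{ij}$ stay small. This slowing was observed by Niebur, Schuster and Kammen \cite{NSK}. For agents with linear coupling it was recently quantified by Jeong, Lee and Shim \cite{JLS}, who prove approximate synchronization under a threshold that depends on a bound for the delays. Our first step turns the mechanism into a nonlinear estimate that is uniform in the delays, and so produces a phase-locked state of small width. We then compare an arbitrary solution with this state. The comparison uses the maximum principle familiar from delayed consensus problems (see e.g.\ \cite{PJM}), and a Cole--Hopf substitution that reduces the decay estimate to the linearized equation.

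Section \ref{sec_bound} constructs the phase-locked state and bounds the phase diameter. Section \ref{sec_rooted} proves the exponential estimate on rooted digraphs. Section \ref{sec_strong} deduces (i) and (ii) and makes the comparison with \cite{CCCP}. Section \ref{sec_sharp} shows in what sense the threshold, the connectivity assumption and the rate are sharp.

\section{Phase-locked state and uniform bound of the phase diameter}\label{sec_bound}

In this section we find a phase-locked state of small width and show that solutions stay close enough to it to remain in a half circle. Throughout, $\cG$ is rooted. Inequalities between vectors, and functions of vectors, are understood componentwise.

The generator of the walk is
\[
(Lf)_i:=\sum_ja_{ij}(f_j-f_i),\qquad f\in\R^N,
\]
and $p\cdot Lf=0$ for all $f$. The walk killed at its first jump along the arc $e=(k,l)$ has generator
\[
(L^ef)_i:=(Lf)_i-\one_{\{i=k\}}a_{kl}f_l.
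\]
If $\cG$ is strongly connected, the matrix $\exp(tL^e)$ has non-negative entries and decays exponentially, and $h^e=\int_0^\infty\exp(tL^e)\one\,dt$. Hence
\begin{equation}\label{killed}
L^eh^e=-\one,\qquad\text{and}\qquad L^ef\ge-\eta\one\ \Longrightarrow\ f\le\eta h^e.
\end{equation}

The next constant is an analytic form of the forget time of Lov\'asz and Winkler \cite{LW}.

\begin{definition}\label{def_G}
Let $G$ be the least number for which there is a probability vector $q$ such that, for all $f\in\R^N$ and $\eta\ge0$,
\begin{equation}\label{forget}
Lf\ge-\eta\one\quad\Longrightarrow\quad\max_if_i-q\cdot f\le G\eta.
\end{equation}
\end{definition}

Admissible numbers exist by the proof of the next lemma. There is a least one because the set of probability vectors is compact. We fix a corresponding $q$.

\begin{lemma}\label{lem_G}
Let $T_r$ be the hitting time of a root $r$. Then $\frac12\le G\le\max_i\mathbb E_iT_r<\infty$, and $G\le H$.
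\end{lemma}

\begin{proof}
If $Lf\ge-\eta\one$, Dynkin's formula gives $f_i\le f_r+\eta\,\mathbb E_iT_r$. Taking the point mass at $r$ in \eqref{forget} gives $G\le\max_i\mathbb E_iT_r$. Since $\mathbb E_iT_r\le h^e_i$ for any arc $e$ ending at $r$, we get $G\le H$. For the lower bound, choose $i$ with $q_i\le\frac12$ and apply \eqref{forget} to the indicator of $i$, with $\eta=1$.
\end{proof}

We next record the maximum principle.

\begin{lemma}\label{lem_max}
Let $f$ be continuous, and of class $C^1$ on $(t_0,t_1]$. Suppose that, with coefficients $c_{ij}(t)\ge0$,
\[
\dot f_i(t)\le\sum_jc_{ij}(t)\bigl(f_j(t-\tau_{ij})-f_i(t)\bigr),\qquad t_0<t\le t_1.
\]
If $f\le M$ on $I_{t_0}$, then $f_i(t)\le M$ for all $i$ and all $t\in[t_0,t_1]$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$, and suppose there is a first time $t>t_0$ at which $f_i(t)=M+\epsilon(1+t-t_0)$ for some $i$. Then $\dot f_i(t)\ge\epsilon$, whereas $f_j(t-\tau_{ij})\le f_i(t)$ for all $j$. This contradicts the differential inequality. Now let $\epsilon\to0$.
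\end{proof}

Define
\begin{equation}\label{rho}
\rho_1:=\frac{WH}{\kappa},\qquad \rho_2:=\frac{G\,D(\Omega)}{\kappa}+\frac{2(G+1)W\tau}{2+\kappa\bar\tau},\qquad \rho:=\min\{\rho_1,\rho_2\},
\end{equation}
with $\rho_1:=\infty$ if $\cG$ is not strongly connected. Until the end of Section \ref{sec_rooted} we assume that $D\ge0$ and $\delta\ge0$ satisfy
\begin{equation}\label{hyp}
\rho\le\sin\delta\qquad\text{and}\qquad\sigma:=\pi-D-3\delta>0.
\end{equation}
In particular $\delta<\pi/3$.

A pair $(\omega_*,\varphi)$ defines a phase-locked state $\theta^*$ if and only if
\begin{equation}\label{locked}
\sum_ja_{ij}\sin x_{ij}=\frac{\omega_*-\Omega_i}{\kappa}\quad\text{for all }i,\qquad\text{where}\quad \psi_{ij}:=\varphi_j-\omega_*\tau_{ij},\quad x_{ij}:=\psi_{ij}-\varphi_i.
\end{equation}
Its \emph{width} $w$ is the diameter of the set formed by all $\varphi_i$ and all $\psi_{ij}$. Thus $D_{\theta^*}(t)=w$ for every $t$, and $|x_{ij}|\le w$. The following a priori estimate is the key step.

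\begin{lemma}\label{lem_apriori}
A phase-locked state of width $w\le\pi/3$ satisfies
\[
\sin w\le\rho\qquad\text{and}\qquad|\omega_*|\le\frac{2W}{2+\kappa\bar\tau}.
\]
If $\omega_*\ge0$, then $\varepsilon:=(\max_i\Omega_i-\omega_*)/\kappa$ satisfies $0\le G\varepsilon\le\rho$.
\end{lemma}

\begin{proof}
Changing the signs of $\omega_*$, $\varphi$ and $\Omega$ if necessary, we assume $\omega_*\ge0$. Adding a constant to $\varphi$, we assume $\max_i\varphi_i=0$. Then
\[
-w\le\psi_{ij}\le\varphi_j\le0.
\]
At a vertex $i$ with $\varphi_i=0$ all $x_{ij}$ lie in $[-w,0]$, so $\omega_*\le\Omega_i$. Therefore
\begin{equation}\label{eps}
0\le\varepsilon\le\frac{W-\omega_*}{\kappa}.
\end{equation}
We use the identity
\begin{equation}\label{trig}
\sin\beta-\sin\alpha=\cos\alpha\,\sin(\beta-\alpha)-\sin\alpha\,\bigl(1-\cos(\beta-\alpha)\bigr).
\end{equation}
Put $u_i:=\sin\varphi_i\le0$. By \eqref{trig} and \eqref{locked},
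\begin{equation}\label{sub}
\sum_ja_{ij}(\sin\psi_{ij}-u_i)\ge\cos\varphi_i\,\frac{\omega_*-\Omega_i}{\kappa}\ge-\varepsilon.
\end{equation}
Since the cosine is at least $\frac12$ on $[-w,0]$, we also have
\begin{equation}\label{gain}
u_j-\sin\psi_{ij}\ge\tfrac12\omega_*\tau_{ij}\ge0.
\end{equation}

\medskip
\noindent{\bf Step I} (the bound $\rho_1$). Let $\cG$ be strongly connected. Fix an arc $e=(k,l)$ and put $f_i:=u_i-\sin\psi_{kl}$. Then
\[
(L^ef)_i=\sum_{j:\,(i,j)\ne e}a_{ij}(u_j-u_i)+\one_{\{i=k\}}a_{kl}(\sin\psi_{kl}-u_k)\ge-\varepsilon
\]
by \eqref{sub} and \eqref{gain}. So \eqref{killed} gives $f\le\varepsilon h^e$. At a vertex with $\varphi_i=0$ this yields $-\sin\psi_{kl}\le\varepsilon H$. Every vertex is the end of some arc, so $\psi_{kl}=-w$ for some arc $(k,l)$. Hence $\sin w\le\varepsilon H\le\rho_1$. Also $G\varepsilon\le H\varepsilon\le\rho_1$.

\medskip
\noindent{\bf Step II} (the frequency). By \eqref{sub} and \eqref{gain},
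\begin{equation}\label{Lu}
(Lu)_i\ge-\varepsilon+\frac{\omega_*}2\sum_ja_{ij}\tau_{ij}.
\end{equation}
Averaging with respect to $p$ and using \eqref{eps}, we find $\omega_*\bar\tau/2\le(W-\omega_*)/\kappa$. This is the stated bound on $\omega_*$.

\medskip
\noindent{\bf Step III} (the bound $\rho_2$). Let $d:=-\min_i\varphi_i$. By \eqref{locked},
\[
\sum_ja_{ij}\sin(\varphi_j-\varphi_i)\le\varepsilon':=\frac{\omega_*-\min_k\Omega_k}{\kappa}+\omega_*\tau\qquad\text{for all }i.
\]
The left side is non-negative at a vertex where $\varphi$ is minimal, so $\varepsilon'\ge0$. By \eqref{trig}, the vector $v:=\sin(\varphi+d)\ge0$ satisfies $Lv\le\varepsilon'\one$. By \eqref{Lu}, $Lu\ge-\varepsilon\one$. Both $u$ and $-v$ have maximum $0$, so \eqref{forget} gives
\[
-q\cdot u\le G\varepsilon\qquad\text{and}\qquad q\cdot v\le G\varepsilon'.
\]
Since $v_i-u_i=\sin(\varphi_i+d)+\sin(-\varphi_i)\ge\sin d$, we obtain
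\[
\sin d\le G(\varepsilon+\varepsilon')=G\Bigl(\frac{D(\Omega)}\kappa+\omega_*\tau\Bigr).
\]
Finally, $d\le w\le d+\omega_*\tau$. Thus $\sin w\le\sin d+\omega_*\tau\le\rho_2$ by Step II. Likewise $G\varepsilon\le G(\varepsilon+\varepsilon')\le\rho_2$.
\end{proof}

\begin{lemma}\label{lem_exist}
There is a phase-locked state of width at most $\delta$.
\end{lemma}

\begin{proof}
Let $S$ be the set of $s\in[0,1]$ for which \eqref{locked}, with $s\Omega$ in place of $\Omega$, has a solution with $\varphi_1=0$ and width at most $\pi/3$. This replacement multiplies $\rho$ by $s$. By Lemma \ref{lem_apriori}, every such solution has width at most $\delta<\pi/3$ and satisfies $|\omega_*|\le W$. The set $S$ contains $0$, and it is closed by compactness.

To see that $S$ is open in $[0,1]$, linearize \eqref{locked} with respect to $(\omega_*,\varphi)$ at such a solution. An element $(\nu,v)$ of the kernel, with $v_1=0$, satisfies
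\[
\kappa\sum_ja_{ij}\cos x_{ij}\,(v_j-v_i)=\nu\Bigl(1+\kappa\sum_ja_{ij}\tau_{ij}\cos x_{ij}\Bigr)\qquad\text{for all }i,
\]
and all the cosines are positive. Evaluating at a maximum and at a minimum of $v$ gives $\nu=0$. Then no arc leaves the set where $v$ is maximal, so this set contains every root. The same holds for the set where $v$ is minimal. Hence $v$ is constant, and so $v=0$.

The implicit function theorem now gives solutions for nearby $s$, and their width is below $\pi/3$ by continuity. Thus $S=[0,1]$.
\end{proof}

From now on $\theta^*_i(t)=\omega_*t+\varphi_i$ is a state given by Lemma \ref{lem_exist}. For a solution $\theta$ of \eqref{main}, the difference $z:=\theta-\theta^*$ satisfies
\begin{equation}\label{zeq}
\dot z_i(t)=\kappa\sum_ja_{ij}\bigl[\sin(x_{ij}+y_{ij}(t))-\sin x_{ij}\bigr],\qquad y_{ij}(t):=z_j(t-\tau_{ij})-z_i(t).
\end{equation}

\begin{lemma}\label{lem_bound}
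Let $D_\theta(0)\le D$. Then $\max_{I_t}z$ is non-increasing in $t$ and $\min_{I_t}z$ is non-decreasing. Moreover, for all $t\ge0$,
\[
D_z(t)\le D+\delta=\pi-2\delta-\sigma\qquad\text{and}\qquad D_\theta(t)\le D+2\delta<\pi.
\]
\end{lemma}

\begin{proof}
We have $D_z(0)\le D+\delta$, $|y_{ij}(t)|\le D_z(t)$, and
\begin{equation}\label{prod}
\sin(x+y)-\sin x=2\cos\Bigl(x+\frac y2\Bigr)\sin\frac y2.
\end{equation}
For $|x|\le\delta$ and $|y|\le\pi-2\delta$, this is a non-negative multiple of $y$. So Lemma \ref{lem_max} applies to $z$ and to $-z$ as long as $D_z\le\pi-2\delta$, and it gives $D_z(t)\le D_z(0)\le\pi-2\delta-\sigma$. By continuity, $D_z$ never reaches $\pi-2\delta$. The monotonicity follows from Lemma \ref{lem_max}, and $D_\theta\le D_z+\delta$.
\end{proof}

\section{Exponential synchronization: rooted case}\label{sec_rooted}

We now show that $D_z(t)$ decays exponentially. The linearization of \eqref{zeq} at $z=0$ is
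\begin{equation}\label{lin}
\dot y_i(t)=\kappa\sum_jb_{ij}\bigl(y_j(t-\tau_{ij})-y_i(t)\bigr),\qquad b_{ij}:=a_{ij}\cos x_{ij}.
\end{equation}
Let $L_b$ be the generator with weights $b_{ij}$. On a digraph, changing the weights by bounded factors can change the mixing time by a factor exponential in $N$. The next lemma shows that this does not happen here. Its proof uses the logarithmic substitution from Moser's proof of the Harnack inequality \cite{Mo}.

\begin{lemma}\label{lem_green}
For every $v\in\R^N$,
\[
\max_iv_i-\min_iv_i\le66\,G\,\|L_bv\|_\infty.
\]
\end{lemma}

\begin{proof}
A change of signs does not affect $b_{ij}$, so we assume $\omega_*\ge0$. This time we normalize $\varphi$ so that $0\le\psi_{ij}\le\varphi_j\le\delta$. Let $\varepsilon$ be as in Lemma \ref{lem_apriori}, and put
\[
F_i:=-\cos\varphi_i,\qquad Q_i:=\sum_ja_{ij}(1-\cos x_{ij}).
\]
Then
\begin{equation}\label{LF}
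(LF)_i\ge\sum_ja_{ij}(\cos\varphi_i-\cos\psi_{ij})=Q_i\cos\varphi_i+\sin\varphi_i\sum_ja_{ij}\sin x_{ij}\ge\frac{Q_i}2-\varepsilon\sin\delta.
\end{equation}
For $r>0$ and $c\in[\frac12,1]$ we have
\[
\log r\le c(r-1)+(c-1-\log c)\le c(r-1)+\tfrac12(1-c).
\]
The first inequality is $\log(cr)\le cr-1$. The second holds at $c=\frac12$ and at $c=1$, and hence between them by convexity. For a positive vector $f$, take $r=f_j/f_i$ and $c=\cos x_{ij}$. Together with \eqref{LF}, this gives
\begin{equation}\label{Llog}
(L\log f)_i\le\frac{(L_bf)_i}{f_i}+(LF)_i+\varepsilon\sin\delta.
\end{equation}

We may assume $\min_iv_i=0$ and $\max_iv_i=1$. Let $m:=\|L_bv\|_\infty$ and $s:=1/33$, and let $f$ be either $v+s$ or $1-v+s$. By \eqref{Llog},
\[
L(F-\log f)\ge-\Bigl(\frac ms+\varepsilon\sin\delta\Bigr)\one.
\]
Note that $G\varepsilon\sin\delta\le\sin^2\delta\le\frac34$, and that the entries of $F$ differ by at most $\frac12$. Applying \eqref{forget} and evaluating at a vertex where $f_i=s$, we get
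\[
q\cdot\log f-\log s\le\frac{Gm}s+\frac54.
\]
We add these inequalities for the two choices of $f$ and use $(v_i+s)(1-v_i+s)\ge s(1+s)$. The result is $\log34\le66\,Gm+\frac52$. Since $\log34>\frac72$, we conclude that $66\,Gm\ge1$.
\end{proof}

It is classical that linear systems such as \eqref{lin} reach consensus for all delays; see \cite{PJM} and the references there. We need a quantitative version, which we obtain from the usual Poisson representation of a Markov semigroup. Set
\[
T:=\frac{10^4\,G^2(1+\kappa\tau)^3}{\kappa}.
\]

\begin{lemma}\label{lem_lin}
If $y$ solves \eqref{lin} for $t>t_0$, with continuous data on $I_{t_0}$, then $D_y(t_0+T)\le\frac12D_y(t_0)$.
\end{lemma}

\begin{proof}
Shifting and rescaling time, we assume $t_0=0$ and $\kappa=1$. The case $D_y(0)=0$ is trivial. Otherwise, after an affine change of $y$, we have $D_y(0)=2$ and $|y|\le1$ on $I_0$. Extend each $y_j$ continuously by a constant to the left of $-\tau_j$. By Lemma \ref{lem_max}, $|y|\le1$ on $\R$.

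\medskip
\noindent{\bf Step I} (decay of the derivative). Define
\[
(Pf)_i(t):=\Bigl(1-\sum_jb_{ij}\Bigr)f_i(t)+\sum_jb_{ij}f_j(t-\tau_{ij}).
\]
This operator does not increase the supremum norm, and it commutes with time translations. Let $v:=Py-y$, so that $|v|\le2$ and $\dot y=v$ for $t>0$. The value $(P^ky)(t)$ involves $y$ only at times in $[t-k\tau,t]$. Hence
\[
\frac{d}{dt}\bigl(e^tP^ky\bigr)=e^tP^{k+1}y\quad\text{for }t>k\tau,\qquad \frac{d}{dt}\bigl(e^tP^kv\bigr)=e^tP^{k+1}v\quad\text{for }t>(k+1)\tau.
\]
Let $n\ge100$ be an integer and let $t>n(1+2\tau)$. Taylor's formula for $e^tv(t)$ at the point $t-n$ gives
\[
v(t)=\sum_{k=0}^{2n-1}\varpi_k\,(P^{k+1}y-P^ky)(t-n)+\int_0^n\frac{e^{-s}s^{2n-1}}{(2n-1)!}\,(P^{2n}v)(t-s)\,ds,\qquad\varpi_k:=\frac{e^{-n}n^k}{k!}.
\]
The weights $\varpi_k$ increase up to $k=n$ and then decrease. By summation by parts and Stirling's inequality, each component of the sum is at most $2\varpi_n\le2/\sqrt{2\pi n}$ in absolute value.

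The mass of the kernel in the integral is the probability that a Poisson variable of mean $n$ is at least $2n$. By Chebyshev's inequality, it is at most $1/n$. Therefore
\begin{equation}\label{deriv}
|\dot y_i(t)|\le\sqrt{\frac2{\pi n}}+\frac2n\le\frac1{\sqrt n}\qquad\text{for }t>n(1+2\tau).
\end{equation}

\medskip
\noindent{\bf Step II} (decay of the diameter). Take $n:=\lceil4900\,G^2(1+\tau)^2\rceil$. Since $G\ge\frac12$, we have $n\ge100$ and $T\ge(2n+1)(1+\tau)$. So \eqref{deriv} holds on $[T-\tau,T]$. From
\[
(L_by(T))_i=\dot y_i(T)+\sum_jb_{ij}\bigl(y_j(T)-y_j(T-\tau_{ij})\bigr)
\]
we get $\|L_by(T)\|_\infty\le(1+\tau)/\sqrt n$. Lemma \ref{lem_green} and \eqref{deriv} now give
\[
D_y(T)\le\frac{66\,G(1+\tau)+2\tau}{\sqrt n}\le\frac{70\,G(1+\tau)}{\sqrt n}\le1.\qedhere
\]
\end{proof}

The following inequality lets us use the linearized equation far from the phase-locked state.

\begin{lemma}\label{lem_CH}
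Let $B:=4\pi/\sigma$. If $|x|\le\delta$ and $|y|\le\pi-2\delta-\sigma$, then
\[
\sin(x+y)-\sin x\le\cos x\,\frac{e^{By}-1}{B}.
\]
\end{lemma}

\begin{proof}
Note that $B\ge4$ and $\cos x\ge\frac12$. By Taylor's formula, $g(y):=(\sin(x+y)-\sin x)/\cos x$ satisfies $g(y)\le y+y^2$.

The function $(e^u-1-u)/u^2$ is increasing and exceeds $\frac14$ at $u=-2$. For $y\ge-2/B$ we therefore have
\[
\frac{e^{By}-1}{B}\ge y+\frac{By^2}{4}\ge g(y).
\]

For $y<-2/B$ it suffices to show that $g(y)\le-1/B$. If $y\ge-\frac12$, then $g(y)\le y/2\le-1/B$. If $y<-\frac12$, then \eqref{prod} and $|x+y/2|\le(\pi-\sigma)/2$ give
\[
-g(y)\ge2\sin\frac{|y|}2\,\sin\frac\sigma2\ge\frac{\sigma}{\pi^2}\ge\frac1B.\qedhere
\]
\end{proof}

We can now prove the general synchronization theorem.

\begin{theorem}\label{thm_rooted}
Let $\cG$ be rooted, let $\rho$ be given by \eqref{rho}, and let $D,\delta\ge0$ satisfy \eqref{hyp}. Then there is a phase-locked state $\omega_*t+\varphi$ of width at most $\delta$, with $|\omega_*|\le2W/(2+\kappa\bar\tau)$, that has the following property. For every solution of \eqref{main} with $D_\theta(0)\le D$ there is $c\in\R$ such that, for all $t>0$ and all $i$,
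\begin{align*}
D_\theta(t)&\le D+2\delta,\\
|\theta_i(t)-\omega_*t-\varphi_i-c|+\kappa^{-1}|\omega_i(t)-\omega_*|&\le(D+\delta)\,e^{40/\sigma}e^{-\lambda t},\\
d_\omega(t)&\le\kappa(D+\delta)\,e^{40/\sigma}e^{-\lambda t},
\end{align*}
where $\lambda=\kappa/\bigl(2\cdot10^4\,G^2(1+\kappa\tau)^3\bigr)$.
\end{theorem}

\begin{proof}
The state $\theta^*$ and the first estimate come from Lemmas \ref{lem_apriori}--\ref{lem_bound}. Fix $t_0\ge0$. Let $m$ and $M$ be the minimum and the maximum of $z$ on $I_{t_0}$, and put
\[
\Delta:=M-m,\qquad\ell:=1-e^{-B\Delta},\qquad U:=e^{B(z-M)},\qquad V:=e^{B(m-z)}.
\]
By \eqref{zeq} and Lemmas \ref{lem_bound} and \ref{lem_CH},
\[
\dot U_i(t)\le\kappa\sum_jb_{ij}U_i(t)\bigl(e^{By_{ij}(t)}-1\bigr)=\kappa\sum_jb_{ij}\bigl(U_j(t-\tau_{ij})-U_i(t)\bigr).
\]
Lemma \ref{lem_CH} applied to $(-x_{ij},-y_{ij})$ gives the same inequality for $V$. Let $\bar U$ and $\bar V$ be the solutions of \eqref{lin} that agree with $U$ and $V$ on $I_{t_0}$. By Lemma \ref{lem_max}, $U\le\bar U$ and $V\le\bar V$.

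By convexity of the exponential, $U+V\le2-\ell$ on $I_{t_0}$. Hence $\bar U+\bar V\le2-\ell$ at all later times. Also $D_{\bar V}(t_0)=\ell$, so Lemma \ref{lem_lin} gives $D_{\bar V}(t_0+T)\le\ell/2$. For $(i,s),(j,s')\in I_{t_0+T}$, the inequality $1+u\le e^u$ now yields
\[
2+B\bigl(z_i(s)-z_j(s')-\Delta\bigr)\le U_i(s)+V_j(s')\le\bar U_i(s)+\bar V_i(s)+\frac\ell2\le2-\frac\ell2.
\]
Since $\ell\ge B\Delta/(1+B\Delta)$, the new diameter $\Delta':=D_z(t_0+T)$ satisfies
\[
\Delta'\le\Delta\Bigl(1-\frac1{2(1+B\Delta)}\Bigr).
\]
It follows that
\[
\Delta'e^{B\Delta'}\le\Delta e^{B\Delta}\exp\Bigl(-\frac1{2(1+B\Delta)}-\frac{B\Delta}{2(1+B\Delta)}\Bigr)=e^{-1/2}\Delta e^{B\Delta}.
\]

We iterate this with $t_0=0,T,2T,\dots$ and recall that $D_z$ is non-increasing. Since $\lambda=1/(2T)$ and $B(D+\delta)\le4\pi^2/\sigma-4\pi$, we obtain
\[
D_z(t)\le(D+\delta)\exp\Bigl(B(D+\delta)+\frac12-\lambda t\Bigr)\le\frac12(D+\delta)\,e^{40/\sigma}e^{-\lambda t}.
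\]
The nested intervals $[\min_{I_t}z,\max_{I_t}z]$ therefore shrink to a point $c$, and $|z_i(t)-c|\le D_z(t)$. By \eqref{zeq}, $|\omega_i(t)-\omega_*|=|\dot z_i(t)|\le\kappa D_z(t)$. The remaining two estimates follow.
\end{proof}

Part (iii) of Theorem \ref{thm_intro} is the case $\delta=\arcsin\rho_2$.

\begin{remark}\label{rem_rooted}
If $\bar\tau>0$, then $\rho_2\to0$ as $\kappa\to\infty$. This applies whenever every oscillator listens to at least one other and all arcs have positive delay. On such a rooted network, fixed delays of any size are overcome by a large enough coupling, although the threshold depends on $\tau/\bar\tau$.
\end{remark}

\section{Exponential synchronization: strongly connected and all-to-all cases}\label{sec_strong}

We now state the delay-independent results, which are parts (i) and (ii) of Theorem \ref{thm_intro}. Recall that $s_D=\sin\frac{\pi-D}3$. By concavity of the sine,
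\begin{equation}\label{sD}
s_D>\frac{\pi-D}4\qquad\text{for }0\le D<\pi.
\end{equation}

\begin{theorem}\label{thm_strong}
Let $\cG$ be strongly connected, $0\le D<\pi$ and $\kappa>WH/s_D$. Then, for every choice of the delays $\tau_{ij}\ge0$, the conclusions of Theorem \ref{thm_rooted} hold with $\delta=\arcsin(WH/\kappa)$.
\end{theorem}

\begin{proof}
We have $\rho\le\rho_1=\sin\delta<s_D$, so $3\delta<\pi-D$. Thus \eqref{hyp} holds, with $\delta$ and $\sigma$ independent of the delays.
\end{proof}

\begin{theorem}\label{thm_all}
Let $a_{ij}=1/(N-1)$ for all $i\ne j$, and let $0\le D<\pi$ and $R\ge1$. Assume that
\[
\tau\le\frac{R}{N(N-1)}\sum_{i\ne j}\tau_{ij}\qquad\text{and}\qquad\kappa>\frac{D(\Omega)+4RW}{s_D}.
\]
Then $G\le1$, and the conclusions of Theorem \ref{thm_rooted} hold with $\delta=\arcsin\bigl((D(\Omega)+4RW)/\kappa\bigr)$. In particular, all estimates are uniform in $N$, and a common delay of any size is covered by $R=1$.
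\end{theorem}

\begin{proof}
Here $p$ is uniform and $(Lf)_i=\frac N{N-1}(p\cdot f-f_i)$. Using the vector $p$ in \eqref{forget} gives $G\le1$. The assumption on the delays says that $\tau\le R\bar\tau$, so $\tau/(2+\kappa\bar\tau)\le R/\kappa$. Hence $\rho_2\le\sin\delta<s_D$, and \eqref{hyp} holds.
\end{proof}

To compare with \cite{CCCP}, we estimate the graph constants in the unweighted case. A digraph is \emph{balanced} if the in-degree of each vertex equals its out-degree.

\begin{lemma}\label{lem_const}
In the unweighted case, every rooted digraph has $G\le(N-1)^N$, and every strongly connected digraph has $H\le N(N-1)^N$. If $\cG$ is strongly connected and balanced, with diameter $\gamma$, then
\[
H\le(\gamma+1)N(N-1)\le N^3.
\]
\end{lemma}

\begin{proof}
At each ring of a Poisson clock of rate one, the walk picks one of the other $N-1$ vertices uniformly, and moves there if there is an arc. From any vertex it hits a given root within $N-1$ rings with probability at least $(N-1)^{-(N-1)}$. In the strongly connected case it jumps along a given arc within $N$ rings with probability at least $(N-1)^{-N}$. Together with Lemma \ref{lem_G}, this gives the first two bounds.

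If $\cG$ is balanced, then $p$ is uniform. For $e=(k,l)$, averaging $L^eh^e=-\one$ with respect to $p$ gives $p_ka_{kl}h^e_l=1$. Thus
\[
\mathbb E_lT_k\le h^e_l=N(N-1)\qquad\text{for every arc }e=(k,l).
\]
Given a vertex $i$, take a path from $l$ to $i$ of length at most $\gamma$, and apply this bound to its arcs in reverse order. We get $\mathbb E_iT_l\le\gamma N(N-1)$. Finally, $h^e_i\le\mathbb E_iT_l+h^e_l$.
\end{proof}

Both synchronization theorems of \cite{CCCP} concern unweighted strongly connected digraphs and assume the hypotheses of \cite[Lemma 2.3]{CCCP}. Let $D$ be the diameter of the initial phases over $[-\tau,0]$, and let $R_\omega:=W+\kappa$. Those hypotheses imply that $R_\omega\tau<\pi/2$ and
\begin{equation}\label{old}
\kappa>\Bigl(1+\frac\zeta{\zeta-D}\Bigr)\frac{\bigl(D(\Omega)+2\kappa\sin(R_\omega\tau)\bigr)(N-1)c}{2(1-2/\eta)\,d_\infty\cos(R_\omega\tau)},
\end{equation}
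with parameters satisfying $D<\zeta<\pi$, $0<d_\infty<D$, $\eta>2$ and $c\ge\eta^{N-1}(N+2)^{N-1}$.

\begin{proposition}\label{prop_compare}
Under these hypotheses,
\begin{equation}\label{small}
\frac{D(\Omega)}\kappa+(W+\kappa)\tau<\frac{\pi-D}{K_N},\qquad K_N:=2^N(N-1)(N+2)^{N-1},
\end{equation}
and condition {\rm(iii)} of Theorem \ref{thm_intro} holds.
\end{proposition}

\begin{proof}
Since $\eta^2/(\eta-2)\ge8$, we have $(N-1)c/(2(1-2/\eta))\ge K_N$. Also
\[
\frac{\zeta}{(\zeta-D)d_\infty}\ge\frac1{\pi-D}\qquad\text{and}\qquad2\sin(R_\omega\tau)\ge R_\omega\tau.
\]
So \eqref{old} implies \eqref{small}. By Lemma \ref{lem_const}, $K_N\ge8(N-1)^N\ge4(G+1)$. With \eqref{sD}, this gives
\[
\rho_2\le(G+1)\Bigl(\frac{D(\Omega)}\kappa+W\tau\Bigr)<\frac{\pi-D}4<s_D.\qedhere
\]
\end{proof}

\section{Sharpness and examples}\label{sec_sharp}

\subsection{The coupling threshold}

Fix a strongly connected weighted digraph and numbers $W>0$ and $D<\pi$. Say that $\kappa$ is \emph{confining} if $D_\theta(t)<\pi$ for all $t\ge0$, for all delays, all frequencies with $|\Omega_i|\le W$ and all data with $D_\theta(0)\le D$. Let $\kappa_c$ be the least number such that every $\kappa>\kappa_c$ is confining.

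\begin{proposition}\label{prop_sharp}
For every strongly connected digraph and every $D\in(\pi/2,\pi)$,
\[
\frac{WH}{\tan(\pi-D)}\le\kappa_c\le\frac{WH}{\sin\frac{\pi-D}3}.
\]
The ratio of the upper bound to the lower bound is less than $4$ for $D\ge3\pi/4$, and it tends to $3$ as $D\to\pi$.
\end{proposition}

\begin{proof}
The upper bound follows from Theorem \ref{thm_strong}. For the lower bound, let $\beta:=\pi-D$ and suppose $\kappa\tan\beta<WH$. Choose an arc $e=(k,l)$ with $\max_ih^e_i=H$. Let $\vartheta$ solve the ordinary differential equation
\[
\dot\vartheta_i=W+\kappa\sum_{j:\,(i,j)\ne e}a_{ij}\sin(\vartheta_j-\vartheta_i)-\one_{\{i=k\}}\kappa a_{kl}\sin\vartheta_k,\qquad\vartheta(0)=0.
\]
We claim that $\vartheta_i(t_1)>\beta$ for some $i$ and some $t_1>0$. Suppose instead that $\vartheta\le\beta$ at all times. Then $\vartheta>0$ for $t>0$, because a component that vanishes while the others lie in $[0,\beta]$ has derivative at least $W$. By \eqref{trig}, $u:=\sin\vartheta$ satisfies $\dot u\ge W\cos\beta\,\one+\kappa L^eu$. Hence
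\[
\sin\beta\,\one\ge u(t)\ge W\cos\beta\int_0^t\exp(\kappa sL^e)\one\,ds\longrightarrow\frac{W\cos\beta}\kappa\,h^e\qquad\text{as }t\to\infty.
\]
This contradicts $\kappa\tan\beta<WH$ and proves the claim.

Now take $\Omega_i=W$ for all $i$, $\tau_{kl}=t_1+1$, and all other delays equal to zero. For $j\ne l$, let the history of $\theta_j$ be zero. Let the history of $\theta_l$ take values in $[-D,0]$, vanish on $[-\tau,-1]$ and at $0$, and equal $-D$ at $-\frac12$. Then $D_\theta(0)=D$ and $\theta=\vartheta$ on $[0,t_1]$. Since $(l,-\frac12)\in I_{t_1}$, we get $D_\theta(t_1)>D+\beta=\pi$. So $\kappa$ is not confining.

Finally, the ratio $\tan\beta/\sin(\beta/3)$ increases with $\beta$, tends to $3$ as $\beta\to0$, and is less than $4$ at $\beta=\pi/4$.
\end{proof}

Proposition \ref{prop_sharp} concerns the bound on the phase diameter. We do not claim that a coupling of order $WH$ is necessary for frequency synchronization on every digraph. It is necessary on some digraphs of arbitrarily large size.

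\begin{example}
Let $N\ge4$ be even, and join two complete graphs on $N/2$ vertices by one undirected edge. Consider the unweighted case without delays, with $\Omega_i=W$ on one half and $\Omega_i=-W$ on the other. The interactions inside each half cancel in the sum. So the mean frequencies of the two halves differ at all times by at least
\[
2W-\frac{4\kappa}{N(N-1)}.
\]
By Lemma \ref{lem_const}, $H\le4N(N-1)$. Hence no solution achieves complete frequency synchronization if $\kappa<WH/8$.
\end{example}

Without delays, a rotating frame lets one replace $W$ by $D(\Omega)$. This is impossible in a delay-independent threshold.

\begin{example}
Fix any $\kappa>0$. Let $N=2$, $a_{12}=a_{21}=1$, $\Omega_1=\nu+1$, $\Omega_2=\nu-1$, and $\tau_{12}=\tau_{21}=\tau=\pi/(2\nu)$. Since $|\omega_j-\nu|\le\kappa+1$, for $t>\tau$ and $i\ne j$ we have
\[
\bigl|\sin(\theta_j(t-\tau)-\theta_i(t))+\cos(\theta_1(t)-\theta_2(t))\bigr|\le(\kappa+1)\tau.
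\]
Thus $\omega_1-\omega_2\ge2-2\kappa(\kappa+1)\tau\ge1$ if $\nu$ is large. No solution synchronizes, although $D(\Omega)=2$.
\end{example}

\subsection{The network structure}

In Theorem \ref{thm_strong}, strong connectivity cannot be weakened to the existence of a root, whatever finite threshold is used. The same example shows that the condition $\bar\tau>0$ cannot be dropped from Remark \ref{rem_rooted}.

\begin{example}
Let $N=3$ and $a_{21}=a_{31}=a_{32}=\frac12$, with all other weights zero. Take
\[
\Omega=(1,1,0),\qquad\tau_{21}=\tau_{32}=1,\qquad\tau_{31}=2+\pi,
\]
and zero initial data. Then $\theta_1(t)=t$ for $t\ge0$, and $\theta_2(1)\in[0,1]$. For $t\ge1$, the function $x(t):=\theta_2(t)-(t-1)$ solves $\dot x=-\frac\kappa2\sin x$, so it tends to $0$. Hence $\theta_2(t-\tau_{32})-\theta_1(t-\tau_{31})\to\pi$, and the two forces on the third oscillator cancel in the limit. For every $\kappa>0$ we get $\omega_3(t)\to0$, while $\omega_1\equiv1$.
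\end{example}

\subsection{The decay rate}

The rate $\lambda$ decreases with the delay. On directed rings it is optimal up to an absolute constant, which we have not tried to optimize.

\begin{proposition}
Let $N\ge6$ and $a_{i,i+1}=1$, with indices modulo $N$. Let $\Omega=0$, and let all arcs have the same delay $\tau\ge0$. Suppose that
\[
d_\omega(t)\le C\,D_\theta(0)\,e^{-\lambda't},\qquad t>0,
\]
for all solutions with $D_\theta(0)$ small enough. Then $\lambda'\le100\,\kappa/\bigl(G^2(1+\kappa\tau)^3\bigr)$.
\end{proposition}

Theorem \ref{thm_rooted} with $\delta=0$ gives an estimate of this form with $\lambda'=\lambda$.

\begin{proof}
We may assume $\kappa=1$. For $\mu\in[0,1]$ put
\[
\alpha:=\arccos\bigl((1-\mu)e^{-\mu\tau}\bigr),\qquad\Lambda:=e^{\mu\tau+\mathrm i\alpha}-1,\qquad\Phi(\mu):=\alpha+\tau e^{\mu\tau}\sin\alpha.
\]
Then $\operatorname{Re}\Lambda=-\mu$ and $(1+\Lambda)e^{\Lambda\tau}=e^{\mathrm i\Phi(\mu)}$. Since $\Phi(0)=0$ and $\Phi(1)\ge\pi/2$, we can fix $\mu\in(0,1)$ with $\Phi(\mu)=2\pi/N$. Then
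\[
y_k(t):=\operatorname{Re}e^{\Lambda t+2\pi\mathrm ik/N}\qquad\text{solves}\qquad\dot y_k(t)=y_{k+1}(t-\tau)-y_k(t).
\]
The numbers $\dot y_k(t)$ sum to zero, and the largest is at least $\frac12|\Lambda|e^{-\mu t}$.

Let $\theta^s$ solve \eqref{main} with initial data $sy$. By Gr\"onwall's lemma, $\theta^s/s\to y$ locally uniformly as $s\to0$. By the equation, $\dot\theta^s(t)/s\to\dot y(t)$ for $t>0$. The assumed estimate therefore passes to $y$, which forces $\lambda'\le\mu$.

It remains to bound $\mu$. We have $\alpha\le2\pi/N\le\pi/3$ and $\frac2\pi\alpha(1+\tau)\le\Phi(\mu)$, so $\alpha\le\pi^2/(N(1+\tau))$. Also $\cos\alpha\le e^{-\mu(1+\tau)}$, and $-\log\cos\alpha\le\alpha^2$ on $[0,\pi/3]$. Hence
\[
\mu\le\frac{\alpha^2}{1+\tau}\le\frac{\pi^4}{N^2(1+\tau)^3}.
\]
Since $\pi^4<100$, and $G\le N-1$ by Lemma \ref{lem_G}, the claim follows.
\end{proof}

\end{document}
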